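# Optimal One Pass Learning of Neural Networks with Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth, strongly convex problems, averaged stochastic gradient descent reads the data once, keeps little more than a parameter vector, and is asymptotically as accurate as empirical risk minimization. We determine how much of this survives for neural networks. The labels are noisy values of a ReLU network with $m$ hidden units, the inputs are Gaussian in $\mathbb R^d$, and $m$ and $d$ are fixed. We find the minimax sample size for one pass learning with $S$ bits of memory, up to logarithmic factors, for all $m$, all $d$, and all $S$ above a polylogarithmic size. With polylogarithmic memory, the best excess risk after $n$ samples is $1/n$ for $m\le2$, but $n^{-3/\min(2m-2,\,d+3)}$ for $m\ge3$. If the noise is known to be standard Gaussian, the latter becomes $n^{-3/\min(2m-2,\,d+3,\,6)}$. For $m,d\ge3$, the batch rate $1/n$ requires about as much memory as the whole data set. The lower bounds hold for every algorithm.

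## 1 Introduction

In a regression problem we observe $n$ independent pairs $(x,y)$ with $E(y\mid x)=f^*(x)$. We want a predictor $\hat f$ with small excess risk $E(\hat f(x)-f^*(x))^2$. If $f^*$ lies in a bounded model with a fixed number of parameters, and the noise is bounded or Gaussian, empirical risk minimization (ERM) has excess risk $1/n$ up to logarithms. This does not require convexity, but ERM keeps all the data.

Polyak and Juditsky (1992) showed that for smooth, strongly convex problems, one pass of averaged stochastic gradient descent (ASGD) is asymptotically as good as ERM. Xu (2011) studied how many samples ASGD needs before this happens. Bach and Moulines (2011), Frostig et al. (2015) and Jain et al. (2018) developed the finite sample theory further. All of these results concern convex losses. Xu closed by asking how the method extends to models with several local optima, such as neural networks.

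Online gradient descent on a network can stall on long plateaus (Saad and Solla, 1995). This leaves open whether a better step size, averaging, restarts, or a different algorithm can recover the batch rate. We show that none can, and we find the best rate that is possible. For ReLU networks with $m$ hidden units in dimension $d$, and polylogarithmic memory, the minimax excess risk is as follows, up to logarithms.

| | noise of bounded variance | standard Gaussian noise |
|---|---|---|
| $m\le2$ | $n^{-1}$ | $n^{-1}$ |
| $m\ge3$ | $n^{-3/\min(2m-2,\ d+3)}$ | $n^{-3/\min(2m-2,\ d+3,\ 6)}$ |

So a correctly specified model with finitely many parameters can have a nonparametric learning curve in one pass. The rate $n^{-3/(d+3)}$ is also the lower bound that Parhi and Nowak (2023) proved for linear estimators on networks of unbounded width. Theorem 1 gives the whole tradeoff between these rates and the batch rate.

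Memory lower bounds for learning go back to Shamir (2014), Steinhardt et al. (2016) and Raz (2016). Sharan et al. (2019) treat linear regression, and Pensia et al. (2026) treat non-Gaussian component analysis. In those two works the dimension grows and the memory is at most quadratic in it. Here the dimension is fixed and the required memory grows polynomially with $n$.

The closest earlier result is by Dagan and Shamir (2018). They show that identifying one of $N$ pairwise uncorrelated signals of amplitude $\beta$ requires $nS\gtrsim N/\beta^2$, provided $\beta\lesssim N^{-3}$. Our signals have amplitude $N^{-1/d}$, and storing raw examples can then beat the linear tradeoff between $n$ and $S$. The bounds for noisy parity (Garg et al., 2021; Lyu and Huang, 2026) allow strong signals, but they concern sample sizes up to a fractional power of $N$. We need the exact dependence on $N$ and $S$.

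We borrow several ideas.

- We truncate likelihoods along the computation, following Raz (2017) and Garg et al. (2018), in a form close to that of Pensia et al. (2026).
- We use Maurey's sampling argument as in work on restricted isometries (Rudelson and Vershynin, 2008; Haviv and Regev, 2016).
- Ridge functions with vanishing moments appear in Candès (1999). Networks with vanishing moments are the hard instances of Diakonikolas et al. (2020).
- Clustering nearby components and comparing their moments is familiar from mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020) and from narrow networks (Chen et al., 2023).
- We compress the answers to queries with the median device of Roth and Roughgarden (2010). Steinhardt et al. (2016) use such compression to save memory.

The main new step is to bound the truncated mass by a reverse martingale. We combine this with an estimate for the Radon transform, which limits what stored examples can reveal.

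Throughout, $|\cdot|$ is the Euclidean norm, $\|f\|^2=Ef(x)^2$ for $x\sim N(0,I_d)$, and $t_+=\max(t,0)$. The positive constants $c,C$ depend only on $d$ and $m$, and may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $\log^C(1/\epsilon)$, and $\epsilon$ is always sufficiently small.

Section 2 states the main result. Section 3 gives a general lower bound for weak signals, and Section 4 applies it to networks. Section 5 gives the matching algorithm, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Regression Problem

Let $\Omega$ be the set of $\theta=(\omega,b)\in\mathbb R^d\times\mathbb R$ with $|\omega|=1$ and $|b|\le1$. Write $\theta(x)=\omega^Tx-b$, and identify affine functions with their coefficient vectors. The model is
$$\mathcal F_m=\Big\{\sum_{j=1}^m a_j\,\theta_j(x)_+\ :\ \theta_j\in\Omega,\ |a_j|\le1\Big\}.$$
The examples $z_t=(x_t,y_t)$ are i.i.d., with $x\sim N(0,I_d)$, $y=f^*(x)+\xi$ and $f^*\in\mathcal F_m$. We consider two kinds of noise.

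- **General noise:** $E(\xi\mid x)=0$ and $E(\xi^2\mid x)\le1$.
- **Gaussian noise:** $\xi\sim N(0,1)$, independent of $x$.

A *one pass learner with $S$ bits* has a state $s_t\in\{0,1\}^S$, with $s_0$ fixed. The state $s_t$ is an arbitrary measurable function of $t$, $s_{t-1}$, $z_t$ and a random seed. The seed and the computation within an update are free. The output $\hat f$ is determined by $s_n$ and the seed, and need not be a network. This covers finite precision SGD, ASGD and second order methods, run on a student network of any architecture that fits in the memory.

Let $n(\epsilon,S)$ be the least $n$ for which some such learner has $\|\hat f-f^*\|^2\le\epsilon$ with probability at least $2/3$, for every $f^*\in\mathcal F_m$ and every admissible noise.

**Theorem 1.** *Fix $d,m\ge1$. If $m\le2$, put $\Phi=0$. If $m\ge3$, put $\nu=\min(2m-5,d)$ and*
$$\Phi=\begin{cases}\min\big\{(\epsilon^{-1/3}S^{-1/d})^{\nu},\ (\epsilon S)^{-d}\big\}&\text{for general noise,}\\[2pt] \min\big\{(\epsilon^{-1/3}S^{-1/d})^{\nu},\ (\epsilon S)^{-d},\ \epsilon^{-1}S^{-1/d}\big\}&\text{for Gaussian noise.}\end{cases}$$
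*Then, uniformly over $S\ge\log^3(1/\epsilon)$,*
$$n(\epsilon,S)=\tilde\Theta\Big(\frac{1+\Phi}{\epsilon}\Big).$$
*The upper bound is attained by a learner whose output lies in $\mathcal F_m$.*

To read the formula, put $\delta=\epsilon^{1/3}$. Parallel units at spacing $\delta$ can cancel outside a slab of width about $\delta$, leaving a function of squared norm about $\epsilon$. There are about $\delta^{-d}$ such slabs. The three terms of $\Phi$ are the costs of three ways to find the right one:

1. keep $S$ running averages of weighted labels;
2. store the examples that fall in a wider slab;
3. keep $S$ running averages of weighted squared labels.

The theorem says that nothing does better.

**Corollary 2.** *Let $m\ge3$, and let $S\ge\log^3(1/\epsilon)$ be polylogarithmic in $1/\epsilon$. Then $n(\epsilon,S)=\tilde\Theta(\epsilon^{-1-\nu/3})$ for general noise, and $n(\epsilon,S)=\tilde\Theta(\epsilon^{-1-\min(\nu,3)/3})$ for Gaussian noise.*

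*Proof.* Up to logarithms, the terms of $\Phi$ are $\epsilon^{-\nu/3}$, $\epsilon^{-d}$ and $\epsilon^{-1}$, and $\nu/3<d$. ∎

Solving for $\epsilon$ gives the table in the introduction.

**Corollary 3.** *Let $m\ge3$. For either kind of noise, the batch sample size $\tilde O(1/\epsilon)$ is attainable in one pass if and only if $S=\tilde\Omega(\epsilon^{-\min(1,d/3)})$.*

*Proof.* The terms of $\Phi$ equal one at $S=\epsilon^{-d/3}$, $S=\epsilon^{-1}$ and $S=\epsilon^{-d}$, respectively. ∎

These are minimax statements. They do not rule out the rate $1/n$ for a fixed network as $n\to\infty$. They show that the wait for that asymptotic region can be polynomially longer than for ERM, whichever small memory algorithm is used.

## 3 Weak Signals

We first study a simpler problem. The examples come from one of $N$ distributions $P_1,\dots,P_N$, all close to a distribution $Q$, and the learner must say which one. Expectations in this section are under $Q$.

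Call a family of mean zero functions $\phi_1,\dots,\phi_N$ *$(\beta,\eta)$-spread* if there are events $T_i$ such that, for all $v\in\mathbb R^N$ and all $I\subseteq\{1,\dots,N\}$,
$$|\phi_i|\le\beta1_{T_i},\qquad E\Big(\sum_iv_i\phi_i\Big)^2\le\eta|v|^2,\qquad \beta^2E\Big(\sum_{i\in I}1_{T_i}\Big)^{d+1}\le\eta|I|^d.\tag{1}$$
The second condition limits correlation. The third limits the overlap of the supports.

**Theorem 4.** *Let $dP_i/dQ=1+\sum_{l=0}^L\phi_i^{(l)}$. Suppose each $\phi_i^{(0)}$ has mean zero and second moment at most $\eta_0$. Suppose that for $l\ge1$ the family $(\phi^{(l)}_i)_i$ is $(\beta_l,\eta_l)$-spread. Let $\Lambda\ge\max\{C,\ L+1,\ \log_2(2nNS)\}$, and assume $\beta_l\le\Lambda^{-7}$ for all $l\ge1$. Then for every deterministic learner with $S\ge1$ bits, and all disjoint sets of states $E_1,\dots,E_N$,*
$$\sum_{i=1}^NP_i(s_n\in E_i)\le3+\Lambda^Cn\Big(N\eta_0+\sum_{l=1}^L\eta_l\big(S+(\beta_l^2S)^d\big)\Big).$$

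For a single nearly orthogonal family, testing one hypothesis takes about $1/\eta$ samples. The theorem says that the learner can test only about $S+(\beta^2S)^d$ hypotheses in that time.

## 4 Hard Networks

Write $x=(x',x_d)$. For $v=(a,b)\in\mathbb R^{d-1}\times\mathbb R$, put $u_v(x)=x_d-a^Tx'-b$. Let $\mathcal V$ be the set of points of the lattice $C_1\delta\mathbb Z^d$ with $|v|\le1/2$, where $C_1$ is a large constant. Then $N=|\mathcal V|\asymp\delta^{-d}$.

**Lemma 5.** *Under $Q$, let $x\sim N(0,I_d)$ be independent of $y$. Let $\delta\le w\le1$. Suppose that $|H(u,y)|\le\beta1\{|u|\le mw\}$, that $E_yH(u,y)=0$ for every $u$, and that $\int u^jH(u,y)\,du=0$ for every $y$ and $0\le j<d$. Then the family $H(u_v(x),y)$, $v\in\mathcal V$, is $\big(\beta,\ C\beta^2w(w/\delta)^d\big)$-spread.*

*Proof of the lower bound in Theorem 1.* With Gaussian noise, the networks $0$ and $3\sqrt\epsilon\,(x_1)_+$ are more than $2\sqrt\epsilon$ apart, and their Kullback–Leibler divergence per sample is $O(\epsilon)$. Hence $n\ge c/\epsilon$ in both noise models. This settles $m\le2$.

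Let $m\ge3$ and $\delta^3=C_2\epsilon$, with $C_2$ large. We may assume $S\le\delta^{-d}$, since otherwise $\Phi=O(1)$. We may also assume $n\le\epsilon^{-1-d}$, since $\Phi\le\epsilon^{-d}$. Take $\Lambda=C\log(1/\epsilon)$.

*The networks.* Put
$$g(u)=2^{-m}\sum_{j=0}^{m-1}(-1)^j\binom{m-1}{j}(u-j\delta)_+,\qquad f_v(x)=g(u_v(x)).$$
After normalizing the input weights, $f_v\in\mathcal F_m$. A difference of order $m-1\ge2$ annihilates linear functions, so $g$ is supported in $[0,(m-1)\delta]$. Also $|g|\le C\delta$, and $g(u)=2^{-m}u$ on $[0,\delta]$.

For $v\ne v'$, the difference $u_v-u_{v'}$ is an affine function of $x'$ of norm at least $C_1\delta$. If $C_1$ is large, it exceeds $m\delta$ in absolute value on at least half of $[-1,1]^{d-1}$. Above those $x'$, the supports of $f_v$ and $f_{v'}$ are disjoint. Thus $\|f_v-f_{v'}\|^2\ge c\delta^3>4\epsilon$. For a fixed seed, the sets $E_v$ of states whose output is accurate for $f_v$ are therefore disjoint.

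*The distributions.* For general noise, let $y\in\{-1,1\}$ have mean $f_v(x)$ under $P_v$ and mean zero under $Q$. Put $\iota=0$ and $F(u,y)=yg(u)$. For Gaussian noise, let $Q$ correspond to $f^*=0$. Put $\iota=1$ and $F(u,y)=e^{yg(u)-g(u)^2/2}-1$. In both cases $dP_v/dQ=1+F(u_v(x),y)$.

Let $F^\circ$ be $F1\{|y|\le\Lambda\}$ minus its mean over $y$. Taylor's formula and the Cauchy–Schwarz inequality give
$$F^\circ(u,y)=y1\{|y|\le\Lambda\}g(u)+\iota\,O(\Lambda^2g(u)^2),\qquad E_y(F-F^\circ)^2\le Ce^{-\Lambda^2/4}.$$

*Splitting into scales.* Fix a smooth $\psi$ supported in $[-1,1]$, with $\int\psi=1$ and $\int u^j\psi=0$ for $1\le j<d$. Put $\psi_w(u)=\psi(u/w)/w$. Let $w$ range over $\delta,2\delta,4\delta,\dots,w_0$, where $w_0$ is the largest such number not exceeding $S^{-1/d}$. With convolution in $u$, define
$$H_\delta=F^\circ-F^\circ*\psi_\delta,\qquad H_w=F^\circ*(\psi_{w/2}-\psi_w)\quad(w>\delta).$$
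Then $F=\sum_wH_w+R$, where $R=F^\circ*\psi_{w_0}+(F-F^\circ)$.

The function $g*\psi_w$ is a multiple of a difference of order $m-1$ and step $\delta$ of $u_+*\psi_w$. The derivative of order $m-1$ of $u_+*\psi_w$ is $\psi_w^{(m-3)}$. So $|g*\psi_w|\le C\delta^{m-1}w^{2-m}$. Since also $\int g^2\le C\delta^3$, both $|F^\circ*\psi_w|$ and $|H_w|$ are at most
$$\beta_w=C\Lambda^2\big(\delta^{m-1}w^{2-m}+\iota\delta^3/w\big)\le\Lambda^{-7}.$$
Each $H_w$ satisfies the hypotheses of Lemma 5. Put
$$q_w=\delta^3(\delta/w)^{2m-5}+\iota\delta^6/w,$$
so that $\beta_w^2w\le C\Lambda^4q_w$ and $q_w\le C\epsilon$. Theorem 4 now applies with
$$\eta_w/N\le C\Lambda^4q_ww^d,\qquad \eta_0\le C\Lambda^4q_{w_0}+Ce^{-\Lambda^2/4}.$$

*Conclusion.* For each seed, the success probability averaged over $v$ is at most
$$o(1)+\Lambda^Cn\Big(q_{w_0}+\sum_w\big(q_ww^dS+q_w(q_wS)^d\big)\Big).$$
The quantity $q_ww^d$ is a sum of two powers of $w$. Each is largest at $w=\delta$ or at $w=w_0$. Hence the bound is at most
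$$o(1)+\Lambda^Cn\epsilon\Big((\delta S^{1/d})^{2m-5}+(\delta S^{1/d})^d+(\epsilon S)^d+\iota\,\epsilon S^{1/d}\Big).$$
Since $\delta S^{1/d}\le1$, this is at most $o(1)+\Lambda^Cn\epsilon/\Phi$. Success probability $2/3$ therefore forces $n=\tilde\Omega(\Phi/\epsilon)$. ∎

## 5 Implementation

We first give an algorithm that asks for certain expectations, called tests, to within a tolerance $\tau$. We then show how to answer its queries in one pass.

### 5.1 Tests

In this section $\delta$ is a power of $1/2$ with $\delta^3\asymp\epsilon/\log^3(1/\epsilon)$. Two constants are fixed in the Appendix: $\kappa$, a small power of $1/2$, and $K$, a large integer.

Put $\rho(\theta,\theta')=\min(|\theta-\theta'|,|\theta+\theta'|)$. For each scale $w\in\{1,\frac12,\frac14,\dots,\delta\}$, let $\Omega_w$ be a maximal $\kappa w$-separated subset of $(\Omega,\rho)$. It has $O(w^{-d})$ points. A *node* is a pair $(w,\theta)$ with $\theta=(\omega,b)\in\Omega_w$.

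At a node we use coordinates $x=(b+t)\omega+x'$, with $x'$ written in an orthonormal basis of $\omega^\perp$. Divide $[-1,1]^{d-1}$ into $K^{d-1}$ equal open cubes $A$. The *boxes* of the node are the sets $B=A\times(-w,w)$. When $d=1$ there is a single box and no variable $x'$. For $0\le l<2m$, put
$$\mathcal M_l(x')=\int f(x',t)\,\partial_t^2\Big[(t/w)^l(1-t^2/w^2)_+^2\Big]\,dt.$$
The *tests* of $B$ are the numbers
$$w^{3/2}\int_Aq(x')\mathcal M_l(x')\,dx',\qquad q\text{ a monomial of degree at most }2m+3.\tag{2}$$
They vanish when $f$ is affine on $B$. Let $\|f\|_B$ be the largest of their absolute values. For Gaussian noise we add the tests
$$w^{-1/2}\int_Bf^2\,dx,\qquad w^{-1/2}\int_Bfq\,dx\quad\text{for }q\in\{1,x'_1,\dots,x'_{d-1},t/w\}.\tag{3}$$
There are also $d+1$ *global tests*, $Ef(x)$ and $Ef(x)x_i$.

The Gaussian density is bounded below on the boxes. So each test of $B$, evaluated at $f^*$, equals $E[yh(x)]$ or $E[(y^2-1)h(x)]$ for a known $h$ with $|h|\le Cw^{-1/2}1_B$. Hence every test, including the global ones, has an unbiased estimate from one example with variance at most $C$.

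**Algorithm 1** (parameters: a scale $w_0$ and a tolerance $\tau$).

1. Query the global tests and all tests of all nodes with $w\ge w_0$.
2. Call a queried box *flagged* if no affine function matches the answers to all its tests within $\tau$. Call a queried node *active* if more than half of its boxes are flagged.
3. For $w=w_0/2,\dots,\delta$ in turn, query each node $(w,\theta)$ for which some active node $(2w,\theta')$ has $\rho(\theta,\theta')\le3\kappa w$.
4. Output any network in $\mathcal F_m$ that matches all answers within $\tau$.

**Lemma 6.** *As long as some network in $\mathcal F_m$ matches all answers within $\tau$, only $O(1)$ nodes are queried at each scale below $w_0$. Suppose further that $\tau\le\delta^{3/2}$ and that one of the following holds:*

*(a) $\tau\le\delta^{3/2}(\delta/w_0)^{m-5/2}$;*

*(b) the tests (3) are included and $\tau\le\delta^3w_0^{-1/2}$.*

*Then any $f,f'\in\mathcal F_m$ that match all answers within $\tau$ satisfy $\|f-f'\|\le C\delta^{3/2}\log(1/\delta)$.*

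### 5.2 Answering the queries in one pass

*Proof of the upper bound in Theorem 1.* Put $\lambda=\log(1/\epsilon)$ and $M=\lfloor S/\lambda^3\rfloor$. In every case below, $1/\tau$ is polynomial in $1/\epsilon$.

The tests are uniformly Lipschitz in the network parameters. So there is a fixed set $\mathcal G\subset\mathcal F_m$ of size $\epsilon^{-O(1)}$ with the following property. For every $f^*$, some $f_0\in\mathcal G$ is within $\tau/8$ of $f^*$ in norm and on every test.

*Estimates.* A *batch* consists of $C\lambda/\tau^2$ fresh examples. We estimate a test by the median of $O(\lambda)$ group means within a batch. There are $\epsilon^{-O(1)}$ tests in all. By the Chebyshev and Chernoff inequalities, with probability $1-o(1)$ every estimate is within $\tau/16$ of its value at $f^*$.

With probability $1-o(1)$, no example has a coordinate larger than $\epsilon^{-C}$ in absolute value, or lies within $\epsilon^C$ of the boundary of a box. So $O(\lambda)$ bits per number suffice, and every rounded estimate is within $\tau/4$ of the value at $f_0$.

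*Remembering the answers.* Maintain implicitly a set of candidates, initially $\mathcal G$. For each query, compare the estimate with the median value of that test over the candidates.

- If they differ by at most $\tau/2$, answer with the median and record nothing.
- Otherwise answer with the estimate, and record it with the index of the query. Discard all candidates whose value is more than $\tau/4$ from the estimate.

The network $f_0$ is never discarded, and it matches every answer within $\tau$. Each record discards at least half of the candidates, so the records occupy $O(\lambda^2)$ bits. They determine all queries and all answers. Under the conditions of Lemma 6, the output satisfies
$$\|\hat f-f^*\|\le C\delta^{3/2}\log(1/\delta)+\tau\le\sqrt\epsilon.$$

*Counting samples.* Running averages for $M$ tests fit in memory, so one batch answers $M$ queries. We use the best of three schedules.

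(i) Take $w_0=\delta$ and $\tau=\delta^{3/2}$. There are $O(\delta^{-d})$ queries, so
$$n=\tilde O\big(\delta^{-3}(1+\delta^{-d}/M)\big).$$
This proves the bound if $M\ge\delta^{-d}$. Assume from now on that $M<\delta^{-d}$.

(ii) Take $w_0\asymp M^{-1/d}$. By Lemma 6, $O(\lambda)$ batches suffice. With the largest tolerance allowed under (a),
$$n=\tilde O\big(\delta^{-3}(w_0/\delta)^{\max(2m-5,\,0)}\big).$$
For Gaussian noise, (b) gives $n=\tilde O(\delta^{-6}w_0)$.

(iii) Take $w_0=\delta$ and $\tau=\delta^{3/2}$ again. The queries are then fixed in advance and can be answered in any order. Put $w_1=\min(1,M\delta^3)$. The nodes with $w>w_1$ need $O(w_1^{-d})$ batches.

Assign every other node to a nearest point $\theta_0$ of a maximal $w_1$-separated subset of $\Omega$. All boxes assigned to $\theta_0$ lie in the slab $|\theta_0(x)|\le Cw_1$. For each $\theta_0$, read one batch and store the examples in this slab, with their group numbers. With probability $1-o(1)$ there are always $O(M\lambda)$ of them, so they fit in memory. They give the estimates for all nodes assigned to $\theta_0$. Thus
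$$n=\tilde O\big(\delta^{-3}(1+(M\delta^3)^{-d})\big).$$

The least of these bounds is $\tilde O((1+\Phi)/\epsilon)$. ∎

## 6 Conclusion

With small memory, one pass attains the batch rate for ReLU networks with one or two hidden units, and fails to do so from three units on. Theorem 1 gives the exponent of the loss at every memory size above a polylogarithmic one. The matching algorithm is designed to save samples and memory, and we do not claim that it is fast. It remains open whether a gradient method attains the same rates, and what the rates are for deeper networks or for several passes.

## References

- F. Bach and E. Moulines. Non-asymptotic analysis of stochastic approximation algorithms for machine learning. NIPS, 2011.
- E. Candès. Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.* 6, 1999.
- S. Chen, Z. Dou, S. Goel, A. Klivans and R. Meka. Learning narrow one-hidden-layer ReLU networks. COLT, 2023.
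- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. COLT, 2018.
- I. Diakonikolas, D. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT, 2020.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.* 3, 1975.
- R. Frostig, R. Ge, S. Kakade and A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015.
- S. Garg, P. Kothari, P. Liu and R. Raz. Memory-sample lower bounds for learning parity with noise. arXiv:2107.02320, 2021.
- S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. STOC, 2018.
- I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. SODA, 2016.
- P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2018.
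- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli and A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
- Z. Lyu and Z. Huang. Sample–memory tradeoffs for one-pass learning with noisy labels. arXiv:2612.50783, 2026.
- D. Oberlin and E. Stein. Mapping properties of the Radon transform. *Indiana Univ. Math. J.* 31, 1982.
- R. Parhi and R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inform. Theory* 69, 2023.
- A. Pensia, D. Gupta, K. A. Verchand, V. Sharan and A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591, 2026.
- B. Polyak and A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
- R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS, 2016.
- R. Raz. A time-space lower bound for a large class of learning problems. FOCS, 2017.
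- A. Roth and T. Roughgarden. Interactive privacy via the median mechanism. STOC, 2010.
- M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.
- D. Saad and S. Solla. On-line learning in soft committee machines. *Phys. Rev. E* 52, 1995.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NIPS, 2014.
- V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.
- J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. COLT, 2016.
- Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
- W. Xu. Towards optimal one pass large scale learning with averaged stochastic gradient descent. arXiv:1107.2490, 2011.

## Appendix A. Proofs

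Besides the usual inequalities of Bernstein, Chernoff and Doob, we use two published results.

**Freedman (1975).** Suppose martingale differences are bounded in absolute value by $b$, and their conditional variances sum to at most $\sigma^2$. Then their sum exceeds $\sigma\sqrt{2H}+\frac23bH$ with probability at most $e^{-H}$.

**Oberlin and Stein (1982).** Let $\mathcal R\varphi(\omega,b)$ be the integral of $\varphi$ over the hyperplane $\{v\in\mathbb R^d:\omega^Tv=b\}$. Then
$$\|\mathcal R\varphi\|_{L^{d+1}(S^{d-1}\times\mathbb R)}\le C\|\varphi\|_{L^{(d+1)/d}(\mathbb R^d)}.$$
For $d=1$ this is trivial.

### A.1 Weak signals

Here the examples are drawn from $Q$, and $\Lambda$ is as in Theorem 4. Put $\Delta=1/(2\Lambda^2)$.

**Lemma 7.** *Let $(\phi_i)$ be $(\beta,\eta)$-spread with $\beta\le\Lambda^{-7}$. Let $\ell_{t,i}\in[0,2]$ be determined by $z_1,\dots,z_t$. Fix $D\subseteq\{1,\dots,n\}$ and put*
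$$X_i=\sum_{t\in D}\ell_{t-1,i}\,\phi_i(z_t),\qquad V=\Lambda^C|D|\,\eta\big(S+(\beta^2S)^d\big).$$
*Fix at most $N2^S$ nonempty sets $I$. With probability at least $1-e^{-10\Lambda}$, all of them satisfy*
$$\frac1{|I|}\sum_{i\in I}X_i\le\Delta+\sqrt{V/|I|}.$$

*Proof.* Define
$$\gamma_I(t,z)=\frac1{|I|}\sum_{i\in I}\ell_{t-1,i}\phi_i(z),\qquad \pi_I(z)=\frac1{|I|}\sum_{i\in I}1_{T_i}(z),\qquad\sigma^2=\frac{4|D|\eta}{|I|}.$$
Then $|\gamma_I|\le2\beta\pi_I$. By (1), the terms $\gamma_I(t,z_t)$ are martingale differences whose conditional variances sum to at most $\sigma^2$. Put $H=S\Lambda^2$. Let $\alpha_0$ be the least power of two that is at least $\sigma/\sqrt H+\Lambda^{-3}/H$.

*Small terms.* Keep only the terms with $|\gamma_I|\le\alpha_0$. Their conditional means sum to at most $\sigma^2/\alpha_0$. By Freedman's inequality and a union bound, their sum is at most
$$C(\sigma\sqrt H+\Lambda^{-3})\tag{4}$$
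for all the given sets, except with probability $N2^Se^{-H}\le e^{-11\Lambda}$.

*Counting large terms.* Let $\alpha\ge\Lambda^{-3}/H$ and $p\in[1/N,1]$ be powers of two with $\alpha<2\beta p$. There are $O(\Lambda^2)$ such pairs. Let $n_I(\alpha,p)$ count the $t\in D$ with
$$\alpha<|\gamma_I(t,z_t)|\le2\alpha,\qquad p/2<\pi_I(z_t)\le p.$$
Every term with $|\gamma_I|>\alpha_0$ is counted by one pair with $\alpha\ge\alpha_0$. We claim that, except with probability $e^{-11\Lambda}$, all sets $I$ and all pairs satisfy
$$\alpha^2n_I\le C(\sigma^2+\Lambda^2\beta^2p),\qquad n_I\le C(\sigma^2\beta^{-2}p^{-d-1}+\Lambda^2/p).\tag{5}$$

If $G_t$ are adapted events, then $2^{\sum1_{G_t}}\exp(-\sum Q(G_t\mid\text{past}))$ is a supermartingale. Hence, except with probability $e^{-h}$,
$$\sum_{t\in D}1_{G_t}\le2\sum_{t\in D}Q(G_t\mid\text{past})+2h.\tag{6}$$

Take $k=\lceil C\Lambda\beta^2p/\alpha^2\rceil$. Since $\alpha<2\beta p$, we have $kp\ge C\Lambda/4$. For a tuple $\mathbf i\in\{1,\dots,N\}^k$, define $\gamma_{\mathbf i}$ and $\pi_{\mathbf i}$ as averages over its entries. Let $G_t$ be the event
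$$|\gamma_{\mathbf i}(t,z_t)|>\alpha/2\quad\text{and}\quad\pi_{\mathbf i}(z_t)\le2p.$$
With $h=Ck\Lambda$, inequality (6) holds for all tuples and all pairs at once, except with probability $e^{-12\Lambda}$.

Now draw the entries of $\mathbf i$ independently and uniformly from $I$, with $t$, the past and the example held fixed. Suppose $\pi_I\le4p$. Each summand of $\gamma_{\mathbf i}$ is then bounded by $2\beta$ and has second moment at most $16\beta^2p$. By Bernstein's inequality, $|\gamma_{\mathbf i}-\gamma_I|\ge\alpha/4$ has probability at most $2\exp(-ck\alpha^2/(\beta^2p))$.

By Chernoff's inequality, $\pi_{\mathbf i}>2p$ has probability at most $e^{-ckp}$ when $\pi_I\le p$. Likewise $\pi_{\mathbf i}\le2p$ has probability at most $e^{-ckp}$ when $\pi_I>4p$. It follows that:

- if $|\gamma_I|>\alpha$ and $\pi_I\le p$, then $G_t$ holds for at least half of the tuples;
- if $|\gamma_I|\le\alpha/4$, then $G_t$ holds for at most a fraction $1/n$ of the tuples.

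Average (6) over these tuples and use Chebyshev's inequality. This gives $n_I/2\le2(16\sigma^2/\alpha^2+1)+Ck\Lambda$, which is the first bound in (5).

For the second bound, repeat the argument with $k=\lceil C\Lambda/p\rceil$ and $G_t=\{\pi_{\mathbf i}(z_t)>p/4\}$. This event holds for at least half of the tuples when $\pi_I>p/2$, and for at most a fraction $1/n$ when $\pi_I\le p/8$. By (1) and Markov's inequality,
$$|D|\,Q(\pi_I>p/8)\le C\sigma^2\beta^{-2}p^{-d-1}.$$
This proves (5).

*Summing large terms.* A pair with $\alpha\ge\alpha_0$ contributes at most $2\alpha n_I$. Put $p_0=1/(\Lambda^{12}\beta^2S)$. If $p\le p_0$, the first bound in (5) gives
$$\alpha n_I\le C(\sigma^2+\Lambda^2\beta^2p_0)/\alpha_0\le C(\sigma\sqrt H+\Lambda^{-5}).$$
Suppose $p>p_0$. If $\sigma^2\ge\Lambda^2\beta^2p$, the first bound again gives $\alpha n_I\le C\sigma\sqrt H$. Otherwise, multiply the two bounds and take the square root:
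$$\alpha n_I\le C(\Lambda\sigma p^{-d/2}+\Lambda^2\beta)\le C(\Lambda\sigma p_0^{-d/2}+\Lambda^{-5}).$$
Sum over the $O(\Lambda^2)$ pairs and add (4). The total is at most $C\Lambda^{-3}+\sqrt{V/|I|}$, and $C\Lambda^{-3}\le\Delta$ for large $\Lambda$. ∎

*Proof of Theorem 4.* Fix $i$ and write $\phi=dP_i/dQ-1$. Define functions of the state by
$$\ell_0=1,\qquad\tilde\ell_t=E\big[\ell_{t-1}(1+\phi(z_t))\mid s_t\big],\qquad\ell_t=\tilde\ell_t\,1\{\tilde\ell_t\le2\}.$$
By induction, $\ell_t(s)Q(s_t=s)\le P_i(s_t=s)$ for every state $s$. The mass missing at time $n$ is $\mu_i=1-E\ell_n$. Hence
$$P_i(s_n\in E_i)\le2Q(s_n\in E_i)+\mu_i.\tag{7}$$

*The missing mass.* Put
$$U_t=E\Big[\sum_{j\le t}\ell_{j-1}\phi(z_j)\ \Big|\ s_t\Big],\qquad Z_t=1+U_t-\ell_t.$$
Then $Z_0=0$ and $EZ_n=\mu_i$. If $W$ is determined by the first $t-1$ examples, the Markov property gives $E[W\mid s_t]=E\big[E[W\mid s_{t-1}]\mid s_t\big]$. Therefore
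$$Z_t=E[Z_{t-1}\mid s_t]+\tilde\ell_t1\{\tilde\ell_t>2\}\ge0.$$
When $\tilde\ell_t>2$, we have $Z_t=1+U_t>2$, so $U_t>1$.

Let $Y_t=\max_{j\le t}(1+U_j)1\{U_j>1\}$. We claim that $Z_t\le E[Y_t\mid s_t]$. On states with $\tilde\ell_t>2$, this holds because $Y_t\ge1+U_t$. On the other states it follows by induction from the recursion. Since $1+U\le8(U-\frac12)^2$ for $U\ge1$,
$$\mu_i\le EY_n\le8E\max_t(U_t-\tfrac12)_+^2.$$

*Reverse martingales.* For a dyadic interval $D\subseteq\{1,\dots,n\}$, put
$$X_i^{l,D}=\sum_{j\in D}\ell_{j-1,i}\,\phi_i^{(l)}(z_j).$$
The set $\{1,\dots,t\}$ is a disjoint union of at most $\Lambda$ dyadic intervals. So $U_t$ is a sum of at most $\Lambda^2$ terms $E[X_i^{l,D}\mid s_t]$, each with $t\ge\max D$.

For such $t$, the Markov property gives $E[X_i^{l,D}\mid s_t]=E[X_i^{l,D}\mid s_t,\dots,s_n]$. This is a reverse martingale in $t$. Since $\Lambda^2\Delta=\frac12$, the Cauchy–Schwarz and Doob inequalities give
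$$\mu_i\le32\Lambda^2\sum_{l,D}E\big(E[X_i^{l,D}\mid s_{\max D}]-\Delta\big)_+^2.\tag{8}$$

*Summing over hypotheses.* Fix $l$ and $D$, and write $s=s_{\max D}$. If $l=0$, the expectations in (8) sum over $i$ to at most $4N|D|\eta_0$, by Jensen's inequality.

Let $l\ge1$. For each state $s$ and each $k\le N$, let $I(s,k)$ index the $k$ largest of the numbers $E[X_i^{l,D}\mid s]$. There are at most $N2^S$ such sets, so Lemma 7 applies to them. Let $\mathcal B$ be its exceptional event. The $k$th largest number is at most the average over $I(s,k)$, and hence at most
$$\Delta+\sqrt{V/k}+2nQ(\mathcal B\mid s).$$
So the expectations in (8) sum over $i$ to at most $2V(1+\ln N)+8Nn^2e^{-10\Lambda}$.

There are at most $2n$ dyadic intervals, and their total length is at most $\Lambda n$. Therefore
$$\sum_i\mu_i\le1+\Lambda^Cn\Big(N\eta_0+\sum_{l\ge1}\eta_l\big(S+(\beta_l^2S)^d\big)\Big).$$
Sum (7) over $i$ and use the disjointness of the $E_i$. ∎

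### A.2 Ridge functions

*Proof of Lemma 5.* Take $T_v=\{|u_v(x)|\le mw\}$, so that $Q(T_v)\le Cw$. The mean zero property and the first condition in (1) are immediate.

For the second condition, we show that
$$\big|E\,H(u_v,y)H(u_{v'},y)\big|\le C\beta^2w\,(1+|v-v'|/w)^{-d-1}.\tag{9}$$
This is clear if $|v-v'|\le Cw$. Otherwise, condition on $y$ and on $u_v=u$, where $|u|\le mw$. Then $u_{v'}$ is Gaussian with mean $u+\mu$ and standard deviation $\sigma$, where $\sigma\asymp|a-a'|$ and $\mu=b-b'+O(|a-a'|)$. Thus $\sigma+|\mu|\ge c|v-v'|$.

If $\sigma=0$, then $u_{v'}$ lies outside the support of $H$. If $\sigma>0$, the $d$th derivative of the conditional density at any $t\in[-mw,mw]$ is at most
$$C(\sigma+|t-u-\mu|)^{-d-1}\le C|v-v'|^{-d-1}$$
in absolute value. By Taylor's formula and the vanishing moments, the conditional mean of $H(u_{v'},y)$ is $O(\beta(w/|v-v'|)^{d+1})$. This proves (9). Summing (9) over the lattice bounds every absolute row sum of the Gram matrix by $C\beta^2w(w/\delta)^d$. This gives the second condition.

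For the third condition, let $\varphi$ be the sum over $v\in I$ of the indicators of the balls of radius $2mw$ about $v$. Then $\sup\varphi\le C(w/\delta)^d$ and $\int\varphi\le C|I|w^d$.

Associate with $x$ the hyperplane $\Pi_x=\{v:u_v(x)=0\}$. If $x\in T_v$, then $\Pi_x$ passes within $mw$ of $v$. So
$$\mathcal R\varphi(\Pi_x)\ge cw^{d-1}\sum_{v\in I}1_{T_v}(x).$$
The map from $x$ to the unit normal and offset of $\Pi_x$ is injective, with Jacobian $(1+|x'|^2)^{-(d+1)/2}$. The Gaussian density is at most a constant times this Jacobian. The Oberlin–Stein inequality therefore gives
$$E\Big(\sum_{v\in I}1_{T_v}\Big)^{d+1}\le Cw^{1-d^2}\Big(\int\varphi^{1+1/d}\Big)^d\le Cw^{1-d^2}\sup\varphi\,\Big(\int\varphi\Big)^d\le Cw(w/\delta)^d|I|^d.\qquad∎$$

### A.3 Identifying a network

Let $f$ be a network with a given list of units. Let $r\le1$ be a power of $1/2$, and let $\vartheta\in\Omega$. Call $(r,\vartheta)$ *isolating* for $f$ if every unit has $\rho(\theta_j,\vartheta)\le\kappa r$ or $\rho(\theta_j,\vartheta)\ge r$. Units of the first kind are *members*. For a member, let $\tilde\theta_j$ be the one of $\pm\theta_j$ that is closer to $\vartheta$. Define
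$$J=\sum_{\text{members}}a_j\tilde\theta_j,\qquad e_f(r,\vartheta)=r^{1/2}\min_{\alpha\in\mathbb R}\big(r|\alpha|+|J-\alpha\vartheta|\big).$$
The affine function $J$ is the change in the local formula for $f$ when all members are crossed. Taking $\alpha$ to be the sum of the members' weights $a_j$ shows that $e_f\le Cr^{3/2}$.

**Lemma 8.** *Let $f\in\mathcal F_{2m}$. Suppose $e_f(r,\vartheta)\le e$ for every isolating pair with $r\ge\delta$. Then some affine function $f_{\rm aff}$ satisfies*
$$\|f-f_{\rm aff}\|\le Ce\log(1/\delta)+C\delta^{3/2}.$$

*Proof.* Write $f=f_{\rm aff}+\frac12\sum_ja_j|\theta_j(x)|$. Let $r_0>r_1>\cdots$ be those powers $r\le1$ of $\kappa$ for which no distance between two units lies in $(\kappa r,r)$. Fewer than $2m^2$ powers are omitted, so $r_0\ge c$ and $r_{l+1}\ge cr_l$.

At level $l$, the relation $\rho\le\kappa r_l$ is an equivalence relation on the units, because $2\kappa<1$. These partitions are nested. Choose a unit $\vartheta$ in each class. Then $(r_l,\vartheta)$ is isolating, and its members form that class. Put
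$$f_l=f_{\rm aff}+\tfrac12\sum_{\text{classes}}J(x)\operatorname{sign}\vartheta(x).$$
Each summand is unchanged if $\vartheta$ is replaced by $-\vartheta$. We have $\|f_0-f_{\rm aff}\|\le Ce$, and $f_l=f$ for large $l$.

Orient each representative $\vartheta'$ at level $l+1$ to be close to the representative $\vartheta$ of its parent class. Then $f_{l+1}-f_l$ is a sum of at most $2m$ terms $\frac12J'(\operatorname{sign}\vartheta'-\operatorname{sign}\vartheta)$. Such a term vanishes unless $|\vartheta'(x)|\le\kappa r_l(1+|x|)$. On that set,
$$|J'(x)|\le C(1+|x|)\,r_l^{-1/2}\,e_f(r_{l+1},\vartheta').$$
The Gaussian integral of $(1+|x|)^2$ over the set is at most $Cr_l$. So the term has norm at most $Ce_f(r_{l+1},\vartheta')$. Sum over $l$, using $e_f\le e$ at scales at least $\delta$ and $e_f\le Cr^{3/2}$ at smaller scales. ∎

**Lemma 9.** *The constants $K$ and $\kappa$ can be chosen so that the following holds. Let $f\in\mathcal F_k$ with $k\le2m$, and let $(w,\theta)$ be a node.*

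*(i) If no unit of $f$ is within $\rho$-distance $Cw$ of $\theta$, then $f$ is affine on at least $9/10$ of the boxes of the node.*

*(ii) Let $(r,\vartheta)$ be isolating for $f$, with $r\le w$ and $\rho(\theta,\vartheta)\le\kappa w$. Put $e=e_f(r,\vartheta)$. Then at least $3/4$ of the boxes $B$ satisfy both*
$$\|f\|_B\ge c\,(r/w)^{k-5/2}e\qquad\text{and}\qquad\inf_{f_{\rm aff}\text{ affine}}\int_B(f-f_{\rm aff})^2dx\ge ce^2.$$

*Proof.* Put $\lambda_j=\omega_j^T\omega$. On the line with $x'$ fixed, $\partial_t^2f$ has a point mass $a_j|\lambda_j|$ at the zero $t_j(x')$ of $\theta_j$, whenever $\lambda_j\ne0$. We call $t_j$ a *knot*. It is affine in $x'$, and
$$\mathcal M_l(x')=\sum_ja_j|\lambda_j|\,(t_j/w)^l\,(1-t_j^2/w^2)_+^2.\tag{10}$$

Call a cube $A$ *regular* if none of the affine functions $x'\mapsto\theta_j(x',\pm w)$ takes both signs on it. A hyperplane meets a fraction $O(1/K)$ of the cubes. We fix $K$ so that at least $9/10$ of the cubes are always regular.

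Over a regular cube, each unit either has its knot in $(-w,w)$ for all $x'\in A$, or is affine on the box. In the first case $|\theta_j(x',0)|\le w$ on $A$. This gives $|\theta_j-\lambda_j\theta|\le Cw$, and hence $\rho(\theta_j,\theta)\le Cw$. This proves (i).

By (10), $\mathcal M_l$ is a polynomial of degree at most $2m+3$ on a regular cube. All norms on such polynomials are equivalent, so
$$\sup_A|\mathcal M_l|\le Cw^{-3/2}\|f\|_B.\tag{11}$$

For (ii), orient $\vartheta$ to be close to $\theta$. For small $\kappa$, its knot $t_*$ satisfies $|t_*(x')|\le w/4$ on $[-1,1]^{d-1}$. Use the coordinate $u=t-t_*(x')$, in which $\vartheta$ is a multiple of $u$. This change of coordinates alters the norms of affine functions by bounded factors. Writing $J=\alpha u+\zeta(x')$, we therefore have
$$r|\alpha|+|\zeta|\ge c\,e\,r^{-1/2}.$$

Write also $\theta_j=\lambda_ju+\zeta_j(x')$. A member has $|\lambda_j|\ge\frac12$ and $|\zeta_j|\le C\kappa r$. A nonmember is at distance at least $cr$ from the line $\mathbb R\vartheta$, so it has $|\zeta_j|\ge cr$.

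An affine function is smaller in absolute value than $c'$ times its norm on at most a fraction $Cc'$ of $[-1,1]^{d-1}$. So there is $c_1\in(0,\frac18]$, not depending on $\kappa$, such that at least $99/100$ of the points $x'$ are *good* in the following sense:
$$|\zeta(x')|\ge c_1|\zeta|,\qquad|\zeta_j(x')|\ge2c_1r\quad\text{for every nonmember}.$$
On a good line the nonmember knots have $|u|\ge2c_1r$. We fix $\kappa$ so small that the member knots have $|u|\le c_1r$.

Let $\chi$ be smooth, equal to one on $[-c_1,c_1]$ and zero outside $(-2c_1,2c_1)$. Put $h_\pm=\chi(u/r)(\pm1-u/r)$. These functions are supported in $|t|\le w/2$. On a good line,
$$\int f\,h_\pm''\,dt=\sum_ja_j|\lambda_j|\,h_\pm(t_j)=\frac{\pm r\alpha+\zeta(x')}{r}.$$
So one of the two functions, call it $h$, satisfies
$$\Big|\int fh''\,dt\Big|\ge c\,e\,r^{-3/2}.\tag{12}$$

The function $h''$ annihilates affine functions, and $\int(h'')^2\le Cr^{-3}$. By the Cauchy–Schwarz inequality, every affine $f_{\rm aff}$ satisfies
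$$\int_{-w}^w(f-f_{\rm aff})^2\,dt\ge ce^2\quad\text{on each good line}.\tag{13}$$

Next, regard $h/(1-t^2/w^2)^2$ as a function of $t/w$. Its $l$th derivative is $O((w/r)^l)$. Interpolate it at the distinct knots in $(-w,w)$, of which there are at most $k$. By Newton's formula, the interpolating polynomial has degree less than $k$ and coefficients $O((w/r)^{k-1})$. Then (10) gives
$$\Big|\int fh''\,dt\Big|\le C(w/r)^{k-1}\max_l|\mathcal M_l(x')|.\tag{14}$$

At least $98/100$ of the cubes are at least half filled by good points. Hence at least $3/4$ of the cubes have this property and are also regular. On these cubes, (11), (12) and (14) give the first inequality in (ii). Integrating (13) gives the second. ∎

*Proof of Lemma 6.* Let $f\in\mathcal F_m$ match the answers. A box on which $f$ is affine is not flagged. By Lemma 9(i), every active node at scale $w$ lies within $Cw$ of a unit of $f$. Since $\Omega_w$ is $\kappa w$-separated, there are $O(1)$ active nodes at each scale. Each causes $O(1)$ nodes to be queried at the next scale. This proves the first claim.

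Now let $f$ and $f'$ both match the answers. Regard $f-f'$ as a network with $2m$ units. Let $(r,\vartheta)$ be isolating for it, with $r\ge\delta$. We show that
$$e_{f-f'}(r,\vartheta)\le C\delta^{3/2}.\tag{15}$$
For each scale $w\ge r$, choose $\theta_w\in\Omega_w$ with $\rho(\theta_w,\vartheta)\le\kappa w$. Then $\rho(\theta_w,\theta_{2w})\le3\kappa w$.

Suppose first that $(r,\theta_r)$ was queried. Then $\|f-f'\|_B\le2\tau$ on all its boxes. Lemma 9(ii) with $w=r$ gives (15).

Otherwise, there is a scale $w$ with $r<w\le w_0$ such that $(w,\theta_w)$ was queried but is not active. At least half of its boxes are unflagged. The pair $(r,\vartheta)$ is also isolating for $f$, so some unflagged box $B$ satisfies the conclusions of Lemma 9(ii) for $f$, with $k=m$. Since $B$ is unflagged, some affine $f_{\rm aff}$ agrees with $f$ within $2\tau$ on every test of $B$.

Under (a), we use $\|f\|_B\le2\tau$. This gives
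$$e_f(r,\vartheta)\le C(w/r)^{m-5/2}\tau\le C\delta^{3/2}.$$
The last step uses (a) when $m\ge3$, and $\tau\le\delta^{3/2}$ when $m\le2$.

Under (b), the linear tests in (3) are $O(w^{1/2})$ for $f$, and hence also for $f_{\rm aff}$. So $f_{\rm aff}$ has bounded coefficients in the basis $1,x_i',t/w$. Therefore
$$c\,e_f(r,\vartheta)^2\le\int_B(f-f_{\rm aff})^2=\int_B(f^2-f_{\rm aff}^2)-2\int_Bf_{\rm aff}(f-f_{\rm aff})\le C\tau w^{1/2}\le C\delta^3.$$

In either case $e_f\le C\delta^{3/2}$, and the same argument applies to $f'$. Since $e_{f-f'}\le e_f+e_{f'}$, we obtain (15).

By Lemma 8, $f-f'$ is within $C\delta^{3/2}\log(1/\delta)$ of the space of affine functions. By the global tests, its orthogonal projection on that space has norm at most $C\tau$. These two bounds prove the lemma. ∎
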